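# Privacy-Utility Trade-Off for Markov and Ising Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the privacy-distortion function reaches zero when the records of a database are dependent. The records follow the Ising model on $\mathbb Z^d$, which for $d=1$ is the binary symmetric Markov source, and distortion is the expected Hamming distance. Differential privacy, approximate differential privacy and Rényi differential privacy are compared at a common level $t$. Above the critical temperature the optimal accuracy is asymptotic to $\chi t$ for all three, where $\chi$ is the susceptibility. The notions separate at second order: the loss is of order $t^{1+2/(d+2)}$ for differential privacy, of order $t^{1+2/(d+1)}$ for Rényi differential privacy, and smaller than every power of $t$ for $(0,\delta)$-differential privacy. At the critical temperature, noisy block majority is optimal up to a constant factor in every dimension. Its accuracy is of order $t^{1/15}$ in the plane and $t^{(d-2)/(d+2)}$ for $d\ge5$. Under local privacy these orders become $t^{1/7}$ and $t$.

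**Index Terms:** Privacy-utility trade-off, differential privacy, Rényi differential privacy, Markov source, Ising model.

## I. Introduction

Records collected along a time line or across a region are seldom independent. A curator who releases a synthetic database can exploit this, because each record carries evidence about its neighbors.

Differential privacy [2] limits the effect of a single record on the law of the release. Approximate differential privacy [3] and Rényi differential privacy [4] relax that limit. For each notion, the privacy-distortion function gives the least privacy loss compatible with a prescribed Hamming distortion. It was studied for whole databases by Wang, Ying and Zhang [5], and for single records by Kalantari, Sankar and Sarwate [6].

Zhong and Bu [1] placed seven notions in this setting, under both global and local privacy. For an unbiased bit they observed that randomized response is optimal whichever notion is used. Their curves also show two ways of reaching zero at the distortion of a blind guess. The differential privacy curve vanishes linearly for the uniform prior, and it falls by a jump for a biased record. We ask what happens at this endpoint when the records are unbiased but dependent, and whether the notions still agree there.

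The general bounds do not reach this regime. The lower bound on the differential privacy loss in [1] involves $\theta^*=2^n\min_xP(x)$, which is exponentially small for our sources. The one in [5] subtracts a constant depending on the prior and vanishes near the endpoint. Markov sources are treated in [8], but under a different, Bayesian, notion of privacy.

The closest result is due to Ghosh and Kleinberg [7]. For positively dependent records they bound the posterior of a single record under an $\epsilon$-differentially private mechanism. In our setting this bounds the accuracy by the Ising magnetization in the field $\epsilon/2$. That magnetization has slope $\chi$ and a cubic correction above the critical temperature. At the critical temperature it has exponent $1/15$ for $d=2$ [9] and $1/3$ for $d\ge5$ [10]. The bound of [7] concerns one exceptional output, whereas distortion averages over all outputs. We show that this changes the second-order term in every dimension, and the leading critical exponent for $d\ge5$.

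Our contributions are the following.

1. Above the critical temperature, we obtain the exact slope for the three divergence-based notions and the order of the next term for differential privacy and Rényi differential privacy (Theorem 5). For the Markov source these orders are $t^{5/3}$ and $t^2$. For $(0,\delta)$-differential privacy there is no polynomial correction.
2. For $d\ge3$ we determine the optimal accuracy up to a constant factor, uniformly up to and including the critical temperature, in terms of the variance of block sums. The same formula holds at the planar critical point (Theorem 8).
3. Under local privacy we obtain the exact slope whenever the correlations are square summable, and the planar critical exponent (Theorem 12).

Several tools are borrowed. The comparison of a Lipschitz function with the sum of the records goes back to Newman [11], and the FKG inequality was applied to privacy in [7]. Theorem 8 uses stochastic localization and its covariance bound [12], [13], with the inequality of Ding, Song and Sun [14]. That inequality was used in a related way by Bauerschmidt and Dagallier [15]. The new steps are a stability argument for nearly optimal mechanisms and a localization that observes only half of a checkerboard.

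Section II fixes the model. Sections III and IV treat global and local privacy, and Section V concludes. The Appendix lists the facts quoted about the Ising model and proves the auxiliary lemmas.

## II. Preliminaries

### A. Source and Distortion Measure

Let $X=(X_j)_{j\in\mathbb Z^d}$, with $X_j=\pm1$, have the law $\mu$ obtained as the limit of the free-boundary measures proportional to $\exp(\beta\sum_{i\sim j}x_ix_j)$. The sum is over nearest-neighbor pairs. We assume $0<\beta\le\beta_c$, where $\beta_c$ is the critical value. For $d=1$ every finite $\beta$ is subcritical, and $X$ is the Markov chain with switching probability $1/(1+e^{2\beta})$.

The database is the restriction of $X$ to $\Lambda=\{1,\dots,N\}^d$, and $n=N^d$. A mechanism $Q$ returns $Y\in\{\pm1\}^\Lambda$. If its expected Hamming distortion is $D$, its *accuracy* is
$$1-\frac{2D}{n}=\frac1n\sum_{i\in\Lambda}\mathbb E[X_iY_i].$$
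A blind guess has accuracy zero.

Write $|k|$ for the maximum norm, $C(k)=\mathbb E[X_0X_k]$ and $\chi=\sum_kC(k)$. Let $\sigma_L^2$ be the variance of the sum of the records in a cube of side $L$, and put
$$\chi_L=\frac{\sigma_L^2}{L^d}=\sum_kC(k)\prod_{a=1}^d\Big(1-\frac{|k_a|}L\Big)_+,\qquad v_L=\frac{\chi_L}{L^d}.\tag{1}$$
The letters $c,K$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Kg$. The labels (P1)–(P7) refer to Appendix A.

### B. Notions of Privacy

Randomized response of level $t\in(0,1)$ reports a sign correctly with probability $(1+t)/2$. We assign the level $t$ to the privacy parameters that this mechanism meets with equality.

**Definition 1.** In each item, $x,x'$ range over databases differing in one record.

(1) (Differential privacy) $Q(y|x)\le e^\epsilon Q(y|x')$ for all $y$. The level is $t=\tanh(\epsilon/2)$.

(2) (Approximate differential privacy) $Q(E|x)\le e^\epsilon Q(E|x')+\delta$ for all events $E$. The level is $t=\tau+\delta(1-\tau)$, where $\tau=\tanh(\epsilon/2)$.

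(3) (Rényi differential privacy of order $\alpha>1$) $D_\alpha(Q(\cdot|x)\|Q(\cdot|x'))\le\epsilon$. The level is the solution of $g_\alpha(t)=e^{(\alpha-1)\epsilon}$, where
$$g_\alpha(t)=\tfrac12\big[(1+t)^\alpha(1-t)^{1-\alpha}+(1-t)^\alpha(1+t)^{1-\alpha}\big].$$

Item (2) is the definition of [3]. In [1] it is imposed on singletons only.

**Definition 2.** For a notion $\star$ with parameters of level $t$, let $A_\star(t)$ be the limit as $N\to\infty$ of the largest accuracy of a private mechanism. We write $A_{DP}$, $A_\delta$ and $A_\alpha$ for the three notions.

The limit exists and equals the supremum over $N$. Indeed, a mechanism for a small cube can be run independently on the tiles of a large one without further privacy loss. Inverting $A_\star$ gives the privacy-distortion function of large databases.

Let $x^{j\pm}$ be $x$ with record $j$ set to $\pm1$, and put $\partial_ju(x)=\frac12(u(x^{j+})-u(x^{j-}))$. To a mechanism we attach the following functions of $x$:
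$$u_i=\mathbb E[Y_i|X=x],\qquad \bar Q_j=\tfrac12\big(Q(\cdot|x^{j+})+Q(\cdot|x^{j-})\big),$$
$$\bar u_j=\mathbb E_{\bar Q_j}[Y_j],\qquad p_{ij}=\bar Q_j(Y_i\ne Y_j).$$

**Lemma 3.** Fix a level $t$.

(1) Differential privacy implies the other two notions at the same level.

(2) Each of the three notions implies $|\partial_ju_i|\le t$.

(3) Put $q=1$ for differential privacy and for approximate differential privacy with $\delta\le t/4$. Put $q=2$ for Rényi differential privacy. Then
$$\partial_ju_j\le t\big(1-\tfrac12|\bar u_j|^q\big),\tag{2}$$
$$\partial_j(u_j+u_i)\le t(2-p_{ij}),\tag{3}$$
$$\partial_j(u_j-u_i)\le t\big(2p_{ij}+\tfrac12\big).\tag{4}$$

The proof is in Appendix B.

## III. Global Privacy Framework

In this section a trusted curator sees the whole database. *Noisy block majority* takes the sum $S$ of the records in a cube of side $L$ and draws $\xi$ with density $\frac t2e^{-t|\xi|}$. It releases $\operatorname{sgn}(S+\xi)$ for every record of the cube.

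**Lemma 4.** (1) For each notion, $A_{DP}(t)\le A_\star(t)\le\chi t$.

(2) For every $L$, $A_{DP}(t)\ge t\chi_L(1-t\sigma_L)$. If $t\sigma_L\ge1$, then $A_{DP}(t)\ge c\,\sigma_L/L^d$ with an absolute constant $c$.

*Proof of Lemma 4.* (1) The first inequality is Lemma 3(1). By Lemma 3(2), the function $g_i=t\sum_{j\in\Lambda}x_j-u_i$ is increasing. Hence (P2) gives
$$0\le\operatorname{Cov}(X_i,g_i)\le\chi t-\mathbb E[X_iY_i].\tag{5}$$

(2) Noisy block majority has privacy loss at most $2t\le2\operatorname{artanh}t$, and its accuracy is $L^{-d}\,\mathbb E[|S|(1-e^{-t|S|})]$. By (P3), $\mathbb E|S|^3\le\sqrt3\sigma_L^3$, so the first bound follows from $1-e^{-z}\ge z-z^2/2$. By (P3) and the Paley–Zygmund inequality, $|S|\ge\sigma_L/2$ with probability at least $3/16$. This gives the second bound. ∎

For independent records $\chi=1$, so randomized response is optimal and $A_\star(t)=t$ for all three notions. Any amount of dependence ends this agreement.

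### A. Subcritical Sources

In this subsection constants may depend on $d$, $\beta$ and $\alpha$.

**Theorem 5.** Let $d\ge1$ and $0<\beta<\beta_c$. The following hold for all sufficiently small $t$.

(1) (Differential privacy)
$$\chi t-A_{DP}(t)\asymp t^{1+\frac2{d+2}}.$$

(2) (Approximate differential privacy) If $\delta\le t/4$, then $\chi t-A_\delta(t)\asymp t^{1+\frac2{d+2}}$. If $\epsilon=0$, so that $\delta=t$, then
$$0\le\chi t-A_\delta(t)\le Kt\exp(-c\,t^{-1/d}).$$

(3) (Rényi differential privacy)
$$\chi t-A_\alpha(t)\asymp t^{1+\frac2{d+1}}.$$

In particular, the differential privacy loss needed for a small accuracy $a$ is $2a/\chi+\Theta(a^{1+2/(d+2)})$.

The converse rests on a conflict between two requirements. A nearly optimal output must be constant on large blocks, so that its mean responds to every record of a block. By (2) that mean must also stay close to zero. The next two lemmas, proved in Appendix C, make this quantitative.

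**Lemma 6.** If $g$ is an increasing function of finitely many records and $i\sim j$, then
$$\operatorname{Cov}(X_i,g)\ge c\,\mathbb E[\partial_ig+\partial_jg].$$

**Lemma 7.** Let $u$ be a function of finitely many records with $|\partial_ju|\le t$ for all $j$. For every cube $B$ of side $L$,
$$\frac1{tL^d}\sum_{j\in B}\mathbb E[\partial_ju]\le K\Big(\frac{\mathbb E|u|}{tL^{d/2}}\Big)^{1/3}.$$

*Proof of Theorem 5.* **(1) Mechanisms.** By (1) and (P4), $\chi-K/L\le\chi_L\le\chi$. In particular $\sigma_L\le KL^{d/2}$.

1.1) Lemma 4 gives
$$A_\delta(t)\ge A_{DP}(t)\ge t\big(\chi-K/L-KtL^{d/2}\big).$$
Take $L=\lceil t^{-2/(d+2)}\rceil$.

1.2) For Rényi differential privacy, let $S$ be the sum over a cube of side $L$, and let $\theta$ be $sS$ clipped to $[-1,1]$. Release one common sign with law $\pi_\theta(\pm1)=(1\pm\sin\theta)/2$. This family is smooth and positive on $[-1,1]$, and its Fisher information is $1$. Taylor's formula therefore gives
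$$\sum_y\pi_\theta(y)^\alpha\pi_{\theta'}(y)^{1-\alpha}\le1+\tfrac12\alpha(\alpha-1)(\theta-\theta')^2+K|\theta-\theta'|^3.$$
Neighboring databases have $|\theta-\theta'|\le2s$, and $g_\alpha(t)\ge1+2\alpha(\alpha-1)t^2$ by Appendix B. So the mechanism is private at level $t$ if $s=t(1-K't)$ with $K'$ large.

With $z=sS$ we have $z\sin\theta\ge z^2-z^4$, both for $|z|\le1$ and for $|z|>1$. By (P3) the accuracy is at least
$$s\chi_L(1-3s^2\sigma_L^2)\ge t\big(\chi-K/L-Kt-Kt^2L^d\big).$$
Take $L=\lceil t^{-2/(d+1)}\rceil$.

1.3) For $\epsilon=0$, let $L=\lfloor t^{-1/d}/3\rfloor$. Tile $\mathbb Z^d$ by cubes of side $3L$, using a uniformly random shift. Call the central cube of side $L$ in each tile its core. Independently on each tile contained in $\Lambda$, release a common sign whose mean is $3^dt$ times the sum over the core. This mean lies in $[-1,1]$. Release $+1$ at all other sites.

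Given the shift, changing a record moves the output law by at most $3^dt$ in total variation, and only if the record lies in a core. The latter has probability $3^{-d}$, so the mechanism is $(0,t)$-differentially private. Every site within distance $L$ of a core lies in its tile. Hence the limiting accuracy is at least $t\sum_{|k|\le L}C(k)\ge t(\chi-Ke^{-cL})$.

**(2) Converse.** Let $Q$ be private at level $t$, with $q$ as in Lemma 3. Put
$$L=\lceil t^{-2q/(qd+2)}\rceil,\qquad\Delta_i=\chi-\mathbb E[X_iY_i]/t,$$
and let $N$ be a multiple of $L$. By (5), $\Delta_i\ge0$. Let $\Delta$ be the average of $\Delta_i$ over $\Lambda$. We must show that $\Delta\ge c\,t^{2q/(qd+2)}$.

By (P1), changing one record changes the probability of a database by a bounded factor. Therefore
$$\tfrac12\Pr(Y_i\ne Y_j)\le\mathbb E\,p_{ij}\le K\Pr(Y_i\ne Y_j).\tag{6}$$

2.1) *The local constraints are nearly tight.* Lemma 6 and (5) give
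$$\mathbb E[t-\partial_ju_i]\le Kt\Delta_i\qquad(i,j\in\Lambda,\ j=i\text{ or }j\sim i).\tag{7}$$
Combining (7) with (2) and $|u_i-\bar u_i|\le t$, we get
$$\mathbb E|u_i|^q\le K(\Delta_i+t^q).\tag{8}$$
Combining (7) with (3) and (6), we get
$$\Pr(Y_i\ne Y_j)\le K(\Delta_i+\Delta_j)\qquad(i\sim j).\tag{9}$$

2.2) *The output responds to a whole block.* Tile $\Lambda$ by cubes of side $L$, and choose a tile $B$ on which the average of $\Delta_i$ is at most $\Delta$. Join each ordered pair $i,j\in B$ by the path that adjusts one coordinate at a time. Each edge lies on at most $L^{d+1}$ of these paths. A union bound along the paths and (9) give
$$L^{-2d}\sum_{i,j\in B}\Pr(Y_i\ne Y_j)\le KL\Delta.$$
By (4), $\partial_ju_i\ge\partial_ju_j-t(2p_{ij}+\frac12)$. Using (6) and (7), we obtain a constant $K_1$ with
$$L^{-2d}\sum_{i,j\in B}\mathbb E[\partial_ju_i]\ge t\big(\tfrac12-K_1L\Delta\big).\tag{10}$$

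2.3) *Conclusion.* If $K_1L\Delta>1/4$, we are done. Otherwise the right side of (10) is at least $t/4$. Apply Lemma 7 to each $u_i$ and use the concavity of the cube root. This yields
$$L^{-d}\sum_{i\in B}\mathbb E|u_i|\ge c\,tL^{d/2}.$$
By Jensen's inequality and (8), $(tL^{d/2})^q\le K(\Delta+t^q)$. For small $t$ the side $L$ is large, so the term $Kt^q$ can be absorbed on the left. Thus
$$\Delta\ge c(tL^{d/2})^q\ge c\,t^{2q/(qd+2)}.$$
The exponent equals $2/(d+2)$ for $q=1$ and $2/(d+1)$ for $q=2$. ∎

### B. Sources up to the Critical Point

At $\beta_c$ the susceptibility is infinite, and Lemma 4 gives no upper bound. In this subsection constants depend only on $d$. Let $L(t)$ be the least $L$ with $t\sigma_L\ge1$. This is the first scale at which a block sum exceeds the noise added to it.

**Theorem 8.** Let $d\ge3$ and $\beta\le\beta_c$, or let $d=2$ and $\beta=\beta_c$. For all $t\in(0,1)$ and each notion of Definition 1,
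$$A_\star(t)\asymp\frac1{t\,L(t)^d}.$$
Noisy block majority with side $L(t)$ attains this order.

**Corollary 9.** Let $\beta=\beta_c$ and $t\to0$. For each notion,
$$A_\star(t)\asymp t^{1/15}\quad(d=2),\qquad A_\star(t)\asymp t^{\frac{d-2}{d+2}}\quad(d\ge5),$$
and $A_\star(t)=t^{1/3+o(1)}$ for $d=4$. For $d=3$, if $C(k)=|k|^{-1-\eta+o(1)}$, then $A_\star(t)=t^{(1+\eta)/(5-\eta)+o(1)}$.

All four exponents have the hyperscaling form $(d-2+\eta)/(d+2-\eta)$. For $d\ge5$ this exceeds $1/3$, so the optimal accuracy is polynomially smaller than the magnetization.

The converse uses an auxiliary observation of the database, which is not part of the mechanism. Fix $O\subset\Lambda$. For $j\in O$ let $Z_j(r)=rX_j+b_j(r)$, where the $b_j$ are standard Brownian motions, independent of each other and of $X$. Let $\mathcal F_r$ be generated by these processes up to time $r$, and put
$$m_i(r)=\mathbb E[X_i|\mathcal F_r],\qquad G_{ij}(r)=\operatorname{Cov}(X_i,X_j|\mathcal F_r).$$

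**Lemma 10.** We have $0\le G_{ij}(r)\le C(i-j)$ and
$$\mathbb E\,m_i(s)^2=\int_0^s\sum_{j\in O}\mathbb E\,G_{ij}(r)^2\,dr.\tag{11}$$
If $u$ depends only on the records in $\Lambda$, with $|u|\le1$ and $|\partial_ju|\le t$ for all $j$, then
$$\mathbb E[X_iu]\le\big(\mathbb E\,m_i(s)^2\big)^{1/2}+t\sum_{j\in\Lambda}\mathbb E\,G_{ij}(s).\tag{12}$$

*Proof of Lemma 10.* Since $X_j^2=1$, the conditional law of $X$ is $\mu$ tilted by $\exp(\sum_{j\in O}Z_j(r)x_j)$. The bounds on $G_{ij}$ follow from (P2).

The bounded martingale $m_i$ starts at zero. It is a smooth function of $Z(r)$ whose partial derivatives are the $G_{ij}$. Its quadratic variation is therefore $\int\sum_{j\in O}G_{ij}^2\,dr$, which proves (11).

Finally, $\mathbb E[X_iu]=\mathbb E[m_i(s)u]+\mathbb E\operatorname{Cov}(X_i,u|\mathcal F_s)$. Bound the first term by the Cauchy–Schwarz inequality. For the second, apply (P2) to the increasing function $t\sum_{j\in\Lambda}x_j-u$. ∎

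In high dimensions, observing every record would make the first term of (12) too large, because of the records close to $i$. We therefore leave holes in $O$.

**Lemma 11.** Let $\beta\le\beta_c$. Let $u$ be a function of finitely many records, with $|u|\le1$ and $|\partial_ju|\le t$ for all $j$. For every $L\ge1$,
$$\mathbb E[X_0u]\le Kt\chi_L+K\Big(\sum_{l\ge0}(l+1)\,v_{2^lL}\Big)^{1/2}.$$

*Proof of Lemma 11.* By (P1), the right side is nondecreasing in $\beta$ and the left side is left-continuous. So we may assume $\beta<\beta_c$.

1) *Elementary estimates.* By (1), $\chi_R$ is nondecreasing in $R$. The triangle inequality gives $\sigma_{2R}\le2^d\sigma_R$, that is, $\chi_{2R}\le2^d\chi_R$. Using (1) again,
$$\chi_R\le\sum_{|k|\le R}C(k)\le2^d\chi_{2R}\le4^d\chi_R.\tag{13}$$
If $|k|\ge R/4$, then (P5) gives $C(k)\le C(j)$ for every $|j|\le R/(4d)$. There are at least $(R/4d)^d$ such $j$. Hence
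$$C(k)\le Kv_R\qquad(|k|\ge R/4).\tag{14}$$

2) *The checkerboard.* Let $\psi:\mathbb Z\to\{\pm1\}$ have period $2L$, with value $1$ on $\{1,\dots,L\}$ and $-1$ on $\{L+1,\dots,2L\}$. Put $w_j=\prod_a\psi(j_a)$. Take $N$ to be a large multiple of $2L$, and let $O=\{j\in\Lambda:w_j=-1\}$.

Every frequency $p\in(-\pi,\pi]^d$ in the Fourier expansion of $w$ has $|p_a|\ge\pi/L$ for all $a$. The squared moduli of the coefficients sum to $1$. Since $C$ is summable, (P6) gives
$$\lim_{N\to\infty}\frac1n\mathbb E\Big(\sum_{j\in\Lambda}w_jX_j\Big)^2=\sum_p|\hat w(p)|^2\hat C(p)\le\hat C(p_*),$$
where $p_*=(\pi/L,\dots,\pi/L)$. On the other hand,
$$\sigma_L^2=\int_{[-\pi,\pi]^d}\hat C(p)\prod_a\frac{\sin^2(Lp_a/2)}{\sin^2(p_a/2)}\,\frac{dp}{(2\pi)^d}\ge\Big(\frac2\pi\Big)^{2d}L^d\,\hat C(p_*).$$
Here we kept only the region $[-\pi/L,\pi/L]^d$, where $\hat C\ge\hat C(p_*)$ and each ratio is at least $(2L/\pi)^2$. Thus $\hat C(p_*)\le K\chi_L$.

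3) *Total conditional covariance.* Put $s=1/\chi_L$. The conditional variance of $\sum_{j\in\Lambda}X_j$ is on average at most the squared error of the estimator $\frac2r\sum_{j\in O}Z_j(r)$. So, for large $N$ and all $0<r\le s$,
$$\sum_{i,j\in\Lambda}\mathbb E\,G_{ij}(r)\le\mathbb E\Big(\sum_{j\in\Lambda}w_jX_j\Big)^2+\frac{4|O|}r\le\frac{Kn}r.\tag{15}$$

4) *Sites inside the holes.* Let $u^{(i)}$ be the translate of $u$ by $i$, so that $\mathbb E[X_iu^{(i)}]=\mathbb E[X_0u]$. Let $I$ be the set of $i\in\Lambda$ at distance at least $L/4$ from $O$ for which $u^{(i)}$ depends only on $\Lambda$. For large $N$ we have $|I|\ge2^{-d-2}n$.

Put $R_l=2^lL$. The shells $R_l/4\le|i-j|<R_l/2$, for $l\ge0$, cover all pairs with $i\in I$ and $j\in O$. Let $T_l(r)$ be $|I|^{-1}$ times the sum of $\mathbb E\,G_{ij}(r)$ over such pairs in shell $l$. Since $0\le G_{ij}\le C(i-j)$, (13) and (15) give
$$T_l(r)\le K\min\{\chi_{R_l},1/r\}.$$
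On shell $l$ we also have $G_{ij}^2\le Kv_{R_l}G_{ij}$, by (14). Therefore (11) yields
$$\frac1{|I|}\sum_{i\in I}\mathbb E\,m_i(s)^2\le K\sum_lv_{R_l}\int_0^s\min\{\chi_{R_l},1/r\}\,dr=K\sum_lv_{R_l}\Big(1+\log\frac{\chi_{R_l}}{\chi_L}\Big).$$
The logarithm is at most $ld\log2$.

Now apply (12) to $u^{(i)}$ and average over $i\in I$. The first term is controlled by the last display. By (15), the second term averages to at most $Kt/s=Kt\chi_L$. ∎

*Proof of Theorem 8.* Let $L=L(t)$. Since $\sigma_1=1$, we have $L\ge2$. Then $\sigma_L\le\sigma_{2(L-1)}\le2^d\sigma_{L-1}$, so $1\le t\sigma_L\le2^d$. It follows that $t\chi_L$ and $\sqrt{v_L}=\sigma_L/L^d$ are both of order $1/(tL^d)$. Lemma 4 gives the lower bound.

For the upper bound, (13) and (P7) give $v_{2^lL}\le K2^{-l/4}v_L$ in both cases of the theorem. The series in Lemma 11 is then at most $Kv_L$. By Lemma 3(2) and translation invariance, Lemma 11 bounds every term $\mathbb E[X_iY_i]=\mathbb E[X_iu_i]$ of every private mechanism. ∎

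*Proof of Corollary 9.* If $C(k)\asymp|k|^{-(d-2+\eta)}$ with $\eta<2$, then (13) gives $\sigma_L^2\asymp L^{d+2-\eta}$. Hence $L(t)\asymp t^{-2/(d+2-\eta)}$, and Theorem 8 gives the exponent $(d-2+\eta)/(d+2-\eta)$. The same calculation holds with $o(1)$ errors in the exponents. Now use (P7). ∎

## IV. Local Privacy Framework

Here each individual applies a differentially private mechanism of level $t$ to their own record, independently of the others. The server may process the reports in any way. Let $A_{\rm loc}(t)$ be the optimal accuracy as $N\to\infty$.

Every such mechanism on a bit is a post-processing of randomized response [18]. Let $V=(V_j)$ be the randomized responses of level $t$. The best guess of $X_i$ is the sign of its conditional mean, so martingale convergence gives
$$A_{\rm loc}(t)=\mathbb E\big|\mathbb E[X_0|V]\big|.$$

### A. Slope and Critical Exponent

**Theorem 12.** (1) Suppose $\sum_kC(k)^2<\infty$, which holds for $\beta<\beta_c$, and at $\beta_c$ for $d\ge5$. With independent uniform signs $\xi_k$,
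$$\lim_{t\to0}\frac{A_{\rm loc}(t)}t=\kappa:=\mathbb E\Big|\sum_kC(k)\xi_k\Big|.$$

(2) For $d=2$ and $\beta=\beta_c$, $A_{\rm loc}(t)\asymp t^{1/7}$.

*Proof of Theorem 12.* (1) Reveal the reports one at a time, in order of increasing $|j|$. At each stage the conditional law of $X$ is $\mu$ in an external field. Let $m_j$ and $G_{0j}$ be its means and covariances just before $V_j$ is revealed.

By Bayes' rule, revealing $V_j$ changes the mean of $X_0$ by $tV_jG_{0j}/(1+tV_jm_j)$. By (P2), the conditional variance of this increment satisfies
$$\frac{t^2G_{0j}^2}{1-t^2m_j^2}\le\frac{t^2C(j)^2}{1-t^2}.$$
So the reports with $|j|>R$ contribute at most $t(1-t^2)^{-1/2}(\sum_{|j|>R}C(j)^2)^{1/2}$ in $L^2$.

For fixed $R$, the conditional mean given the reports with $|j|\le R$ is $t\sum_{|j|\le R}C(j)V_j+O(t^2)$. The law of these reports tends to the uniform law. Let $t\to0$ and then $R\to\infty$.

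(2) We may assume $t\le1/2$. For the lower bound, let $S$ and $T$ be the sums of $X_j$ and $V_j/t$ over a square of side $L$, and release $\operatorname{sgn}T$. We have
$$S\operatorname{sgn}T\ge|S|-2|T-S|,\qquad\mathbb E|T-S|\le L/t.$$
By (P3) and Hölder's inequality, $\mathbb E|S|\ge\sigma_L/\sqrt3$, and $\sigma_L\asymp L^{15/8}$. Taking $L=\lceil Kt^{-8/7}\rceil$ with $K$ large gives accuracy at least $cL^{-1/8}\ge ct^{1/7}$.

For the upper bound, use Lemma 10 with $O=\Lambda$. Choose $s$ so that $\operatorname{sgn}Z_j(s)$ is randomized response of level $t$. Then $s\asymp t^2$ and $s\le1$. The estimator $\frac1r\sum_jZ_j(r)$ shows that $\sum_{i,j\in\Lambda}\mathbb E\,G_{ij}(r)\le n/r$. Split the sum in (11) at distance $R=r^{-4/7}$ and use (P7):
$$\frac1n\sum_i\mathbb E\,m_i(s)^2\le\int_0^s\Big(\sum_{|k|\le R}C(k)^2+\frac1r\max_{|k|>R}C(k)\Big)dr\le K\int_0^sr^{-6/7}dr\le Kt^{2/7}.$$
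The accuracy is at most the square root of the left side. ∎

The length $t^{-8/7}$ is the scale already known for the critical planar Ising model in a weak random field [19].

### B. Illustration of the Results

The table shows the optimal accuracy under differential privacy as $t\to0$. The Markov chain has switching probability $\gamma<1/2$.

| Source | Global privacy | Local privacy |
|---|---|---|
| Independent records | $t$ | $t$ |
| Markov chain | $\frac{1-\gamma}{\gamma}\,t-\Theta(t^{5/3})$ | $(\kappa+o(1))\,t$ |
| Critical, $d=2$ | $\Theta(t^{1/15})$ | $\Theta(t^{1/7})$ |
| Critical, $d\ge5$ | $\Theta(t^{(d-2)/(d+2)})$ | $(\kappa+o(1))\,t$ |

The global slope is the $\ell^1$ norm of the correlations, while the local slope is at most their $\ell^2$ norm. For a Markov chain with $\gamma\ge1/3$ we have $\sum_{k\ne0}C(k)\le1$, and hence $\kappa=1$. To first order the server then gains nothing from the dependence, whereas the curator gains the factor $(1-\gamma)/\gamma$.

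## V. Conclusion

We have described the endpoint of the privacy-distortion function for Markov and Ising databases. The three divergence-based notions agree exactly for independent records and to first order for subcritical sources, but their second-order terms differ. At the critical point they share one exponent, which is determined by the variance of block sums.

We have not determined the constants in the second-order terms, or the second-order behavior of approximate differential privacy for $t/4<\delta<t$. Sources with $\beta>\beta_c$ are also left open.

## Appendix

### A. Basic Properties of the Ising Model

We use the following published facts. For (P1) and the FKG inequality, see [20].

**(P1)** The measure $\mu$ is invariant under translations and under $x\mapsto-x$. Given the records outside a finite set, those inside have the nearest-neighbor Gibbs law. The function $C$ is nonnegative and nondecreasing in $\beta$. Expectations of functions of finitely many records are left-continuous in $\beta$.

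**(P2)** Tilt $\mu$ by $\exp(\sum_jh_jx_j)$, where $h$ has finite support and arbitrary signs. Increasing functions then have nonnegative covariance (FKG). Moreover, $\operatorname{Cov}(X_i,X_j)\le C(i-j)$ under the tilted law [14, Corollary 1.3]. Both statements pass from finite graphs to $\mu$ by taking limits.

**(P3)** Every finite sum $S$ of records satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$ [21].

**(P4)** For $\beta<\beta_c$, $C(k)$ decays exponentially in $|k|$ [22].

**(P5)** If $|k|\ge d|j|$, then $C(k)\le C(j)$ [23], [16, Section 5.1].

**(P6)** For $\beta<\beta_c$, the transform $\hat C(p)=\sum_kC(k)e^{ip\cdot k}$ is nonnegative and nonincreasing in each $|p_a|$ on $[-\pi,\pi]^d$ [16, Section 5.3].

**(P7)** For $d\ge3$, $\beta\le\beta_c$ and $R\ge L\ge1$, the sliding-scale infrared bound [16, Section 5.3] gives
$$R^{-2}\sum_{|k|\le R}C(k)\le K(d)\,L^{-2}\sum_{|k|\le L}C(k).$$
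For $\beta\le\beta_c/2$ this is immediate, since both sums lie between $1$ and a constant depending on $d$.

At $\beta_c$ and for $|k|\ge2$, we have $C(k)\asymp|k|^{-1/4}$ when $d=2$, by [24] and (P5). By [17, (1.6) and Theorem 1.4], $C(k)\asymp|k|^{2-d}$ when $d\ge5$, and $c|k|^{-2}/\log|k|\le C(k)\le K|k|^{-2}$ when $d=4$.

### B. Proof of Lemma 3

Fix $x$ and $j$, and write $\langle\cdot\rangle$ for expectation under $\bar Q_j$. Define $\rho$ by $Q(\cdot|x^{j\pm})=(1\pm\rho)\bar Q_j$. Then $\langle\rho\rangle=0$, and $\partial_j\mathbb E[f(Y)|X=x]=\langle\rho f\rangle$ for every $f$. The three notions become, respectively,
$$|\rho|\le t,\qquad\langle(\pm\rho-\tau)_+\rangle\le\frac{t-\tau}2,\qquad\big\langle(1\pm\rho)^\alpha(1\mp\rho)^{1-\alpha}\big\rangle\le g_\alpha(t).\tag{16}$$
The first is the case $\tau=t$ of the second.

(1) If $|\rho|\le t$ and $\langle\rho\rangle=0$, then $\langle\phi(\rho)\rangle\le\frac12(\phi(t)+\phi(-t))$ for every convex $\phi$. This gives the other two conditions in (16).

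(2) The second condition implies $\langle|\rho|\rangle\le t$. For the third, note that $g_\alpha(\rho)$ is the even part of $(1+\rho)\exp(2(\alpha-1)\operatorname{artanh}\rho)$. It is therefore a power series
$$g_\alpha(\rho)=1+2\alpha(\alpha-1)\rho^2+\cdots$$
in $\rho^2$ with nonnegative coefficients. Averaging the two signs in (16) and applying Jensen's inequality gives $\langle\rho^2\rangle\le t^2$. In every case $|\partial_ju_i|\le\langle|\rho|\rangle\le t$.

(3) Let $q=1$, so that $t-\tau\le t/4$. For $|f|\le1$, (16) gives $\langle\rho f\rangle\le\tau\langle|f|\rangle+t-\tau$. Taking $f=(Y_j\pm Y_i)/2$ proves (3) and (4). Also, for either sign,
$$\langle\rho Y_j\rangle=2\langle\pm\rho\,\mathbf 1\{Y_j=\pm1\}\rangle\le\tau(1\pm\bar u_j)+t-\tau=t\pm\tau\bar u_j.$$
This proves (2).

Let $q=2$. The Cauchy–Schwarz inequality gives $\langle\rho f\rangle\le t(\langle f^2\rangle-\langle f\rangle^2)^{1/2}$. Take $f=Y_j$ and $f=(Y_j\pm Y_i)/2$, and use $\sqrt{1-z}\le1-z/2$ and $\sqrt z\le z+1/4$. ∎

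### C. Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Let $\mathcal G$ be generated by all records other than $i$ and $j$. Both $\mathbb E[X_i|\mathcal G]$ and $\mathbb E[g|\mathcal G]$ are increasing functions of finitely many records. By FKG,
$$\operatorname{Cov}(X_i,g)\ge\mathbb E\operatorname{Cov}(X_i,g|\mathcal G).$$
Now work conditionally on $\mathcal G$. Let $g_{ab}$ be the value of $g$ at $(X_i,X_j)=(a,b)$, and put $\lambda_\pm=\Pr(X_j=1|X_i=\pm1)$. Since $\beta>0$, (P1) gives $\lambda_+-\lambda_-\ge c$. Moreover,
$$\mathbb E[g|X_i=1]-\mathbb E[g|X_i=-1]=\lambda_-(g_{++}-g_{-+})+(1-\lambda_+)(g_{+-}-g_{--})+(\lambda_+-\lambda_-)(g_{++}-g_{--}).$$
All three terms are nonnegative, and $g_{++}-g_{--}\ge\partial_ig+\partial_jg$ for every value of $(X_i,X_j)$. The conditional covariance equals this difference of means multiplied by $2\Pr(X_i=1)\Pr(X_i=-1)$, which is at least $c$. ∎

*Proof of Lemma 7.* Let $B'$ be the set of even sites of $B$, or the set of odd sites. Let $\mathcal G$ be generated by the records outside $B'$. Given $\mathcal G$, the records in $B'$ are independent, with laws $\nu_j$ satisfying $\nu_j(\pm1)\ge c$. Put
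$$W=\sum_{j\in B'}\frac{X_j}{2\nu_j(X_j)},\qquad\tilde u=u-\mathbb E[u|\mathcal G].$$
The summands of $W$ are bounded, conditionally independent and conditionally centered. Hence $\|W\|_2\le KL^{d/2}$, and
$$\sum_{j\in B'}\mathbb E[\partial_ju]=\mathbb E[uW]=\mathbb E[\tilde uW].$$
The bounded differences inequality, applied given $\mathcal G$, yields $\|\tilde u\|_4\le KtL^{d/2}$. Also $\|\tilde u\|_1\le2\,\mathbb E|u|$. By Hölder's inequality,
$$\mathbb E[\tilde uW]\le\|W\|_2\,\|\tilde u\|_1^{1/3}\|\tilde u\|_4^{2/3}\le KL^{d/2}(\mathbb E|u|)^{1/3}(tL^{d/2})^{2/3}.$$
Add the bounds for the two parities and divide by $tL^d$. ∎
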